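# Exact SVM Hypergradients Are Statistically Inconsistent: A Sharp $1/n$ Resolution Limit and $\Theta(n)$ Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit differentiation computes the hypergradient of a support vector machine (SVM) from the few points that lie exactly on the margin. We show that this exact derivative is an inconsistent estimator of the population hypergradient, and that no estimator built from the solution and the margin points is consistent. In contrast, a finite difference with vanishing step $\delta_n$ is consistent if and only if $n\delta_n\to\infty$, where $n$ is the sample size. Under a non-collinearity condition met by generic Gaussian classes, the hold-out curve has order $n$ local minima in every interval, even where the population curve is strictly monotone. The proofs rest on an identity valid for every sample size and dimension: conditionally on a simple transform of the data, the set of margin points is exactly determinantal.

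## 1. Introduction

Regularization parameters are usually tuned on held-out data, and gradients are an attractive tool for this task. Consider training pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and set $z_i=y_ix_i$. The linear SVM with hyperparameter $\lambda\in\mathbb R$ is

$$\hat w(\lambda)=\operatorname*{argmin}_{w\in\mathbb R^d}\ \tfrac12\|w\|^2+C\sum_{i=1}^n(1-\langle z_i,w\rangle)_+,\qquad C=e^\lambda. \tag{1}$$

One selects $\lambda$ by minimizing $\mathcal L_n(\lambda)=\mathcal C_n(\hat w(\lambda))$, where $\mathcal C_n$ is a smooth criterion such as a hold-out loss. In terms of the Jacobian $\hat J=d\hat w/d\lambda$, the hypergradient is

$$\mathcal L_n'(\lambda)=\langle\nabla\mathcal C_n(\hat w(\lambda)),\hat J(\lambda)\rangle. \tag{2}$$

Bertrand et al. (2022) showed how to evaluate (2) for a class of non-smooth problems that contains the dual of (1). Their method is fast because its linear system is restricted to the *generalized support*, here the set of points on the margin. They proved that forward-mode Jacobians converge linearly to $\hat J$. They also proved that, once the support is identified, computing at precision $\epsilon$ gives (2) up to $O(\epsilon)$.

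These guarantees concern the empirical path. Since $\hat w$ converges to a smooth population path, one might hope to compare the computed hypergradient with the population one, at the price of an extra term that vanishes as $n\to\infty$. We prove that this is impossible, and we find the scale at which the empirical path starts to reveal the population slope.

*Contributions.*

- We give the exact conditional law of the generalized support for all $n$, $d$ and $\lambda$ (Theorem 4). It yields a trade-off between the size of the support and the variance of the hypergradient (Corollary 5).
- We show that $\hat J$ has a non-vanishing error, which we compute (Theorem 6). Every estimator that reads only the solution and its generalized support is also inconsistent (Theorem 7).
- We prove that finite differences are consistent precisely when their step is of larger order than $1/n$ (Theorem 8).
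- We prove an ergodic theorem for $\hat J$ along the path, valid down to the same scale (Theorem 9). As a consequence, $\mathcal L_n$ has order $n$ local minima, and continuous descent moves $\lambda$ by only $O_P(1/n)$ (Theorem 10).

*General notation.* For $I\subseteq[n]$, $L_I$ is the principal submatrix of $L$ indexed by $I$, with $\det L_\emptyset=1$. The orthogonal projector onto $\{\zeta_1,\dots,\zeta_k\}^\perp$ is $\Pi_{\zeta_1,\dots,\zeta_k}$, and $\Pi_{\hat S}$ is the projector onto $\{z_i:i\in\hat S\}^\perp$. Surface measure is denoted by $\sigma$; it is counting measure when $d=1$. The letter $c$ denotes positive constants that do not depend on $n$ and may change between occurrences.

## 2. Related Work

*Non-smooth hypergradients.* Bolte et al. (2022) and Grazzi et al. (2024) analyze differentiation of non-smooth contractions without support identification. Their target is the derivative of the problem being solved, so our obstruction is unaffected by improvements of their rates. Koh and Liang (2017) observed experimentally that influence functions for the hinge loss are inaccurate unless the loss is smoothed. Le (2026) gives examples of non-convergent empirical subgradients for transport objectives.

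*Complexity of the path.* The SVM path is piecewise linear, and Hastie et al. (2004) observed a number of pieces proportional to $n$. The worst case is exponential (Gärtner et al., 2012). Sharma (2026) studies the worst-case complexity of tuning the Lasso. For random data, Portnoy (1991) bounded the number of regression quantile breakpoints by $O_P(n\log n)$. Breakpoints need not create local minima, and we know of no earlier lower bound on the number of local minima of an SVM hold-out curve under a fixed data distribution.

*Piecewise linear losses.* Koo et al. (2008) derived the population Hessian and the asymptotic normality of the linear SVM. The closest precedents for our work concern unpenalized quantiles. Koenker and Bassett (1978) expressed the density of regression quantiles as a sum over interpolated subsets. Portnoy (2012) combined that formula with local limit expansions, and Lemma 13 follows this approach. Knight (2008) found the limiting law of the interpolated covariates, which involves a squared determinant. Theorem 4 is instead a finite-sample identity, for a support of random size. The scalar ancestor of Theorem 8 is the fact that estimating the derivative of a quantile function requires a growing number of spacings (Siddiqui, 1960; Bloch and Gastwirth, 1968).

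*Determinantal sampling.* The formula for the mean projection onto a determinantal sample is due to Mutný et al. (2020) and Dereziński et al. (2020). There the sample is drawn by design, whereas here the SVM produces it.

## 3. Statistical Limits of Non-Smooth Hypergradients

### 3.1 Theoretical Framework

**Assumption 1** *Data.* The $z_i$ are i.i.d. with nonzero mean. Their density $p$ is continuous and satisfies $0<p(z)\le\kappa(1+\|z\|)^{-d-4}$. We set $\kappa_0=\kappa\,\sigma(\mathbb S^{d-1})$.

This assumption is in force throughout. The criteria $\mathcal C_n$ are deterministic and continuously differentiable, with $\nabla\mathcal C_n\to\nabla\mathcal C$ locally uniformly. Hold-out losses are covered by conditioning on the validation set.

*The empirical path.* A vector $w$ solves (1) if and only if there is $\alpha\in[0,1]^n$ with

$$w=C\sum_i\alpha_iz_i,\qquad \alpha_i=1\text{ if }\langle z_i,w\rangle<1,\qquad \alpha_i=0\text{ if }\langle z_i,w\rangle>1. \tag{3}$$

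The dual solution is $C\alpha$, and its generalized support is $\hat S=\{i:0<\alpha_i<1\}$. We call a sample *non-degenerate* if the points with $\langle z_i,\hat w\rangle=1$ are linearly independent and all have $0<\alpha_i<1$. The non-degeneracy and restricted injectivity assumptions of Bertrand et al. (2022) then hold.

**Lemma 2** *Basic properties.*

(a) For every sample, the path is locally Lipschitz, with speed at most $\|\hat w(\lambda)\|\le\sqrt{nC}$.

(b) Replacing $z_i$ by $z_i'$ for $i\in I$ moves $\hat w(\lambda)$ by at most $C\sum_{i\in I}(\|z_i\|+\|z_i'\|)$.

(c) For each $\lambda$, the sample is almost surely non-degenerate, and then $\hat J=\Pi_{\hat S}\hat w$.

**Proof.** (a) By (3), $\|w\|^2=C\sum_i\alpha_i\langle z_i,w\rangle\le nC$. If $w,w'$ are the solutions for $C,C'$, monotonicity of the subdifferential gives $\langle w/C-w'/C',w-w'\rangle\le0$. Hence $\|w-w'\|\le|C/C'-1|\,\|w'\|$.

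(b) If two 1-strongly convex functions differ by a $K$-Lipschitz function, their minimizers are within distance $K$. This is the stability argument of Bousquet and Elisseeff (2002).

(c) Write $z_i=\theta_i/t_i$ with $\|\theta_i\|=1$ and $t_i>0$. Given the directions, $t$ has a density. Fix a candidate set $I$ of margin points and a candidate set $V$ of points with $\langle z_i,w\rangle<1$. We have $t_i=\langle\theta_i,w\rangle$ on $I$. If $(\theta_i)_{i\in I}$ is dependent, this confines $t_I$ to a fixed proper subspace, a null event. Otherwise (3) determines each $\alpha_i/t_i$, $i\in I$, as a non-constant affine function of $t_I$, given $t_V$. Then $\alpha_i=0$ and $\alpha_i=1$ are non-trivial polynomial equations in $t_I$, hence null events.

For a non-degenerate sample, the strict inequalities persist near $\lambda$, so $I=\hat S$ and $V$ are locally constant. The margin equations fix the component of $\hat w$ in the span of the margin points. The other component is $e^\lambda\Pi_{\hat S}\sum_{i\in V}z_i$, which equals its own derivative. ∎

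*The population path.* Let $R(w)=\mathbb E(1-\langle z,w\rangle)_+$, so that $\nabla R(w)=-\mathbb E[z\mathbf 1_{\langle z,w\rangle<1}]$. For $w\ne0$, let $\nu_w$ be the measure $p\,d\sigma/\|w\|$ on the hyperplane $\{\zeta:\langle\zeta,w\rangle=1\}$. The tail bound allows differentiation under the integral, and gives the continuous Hessian $\nabla^2R(w)=\int\zeta\zeta^\top d\nu_w\succ0$.

Since $R$ is coercive and $\nabla R(0)\ne0$, the function $R+\frac\mu2\|\cdot\|^2$ has a unique minimizer $w_\mu\neq0$ for every $\mu\ge0$. We abbreviate $\nu=\nu_{w_\mu}$ and $H=\nabla^2R(w_\mu)$. Problem (1) corresponds to $\mu=e^{-\lambda}/n$, so the population Jacobian is

$$J_\mu=-\mu\,\frac{dw_\mu}{d\mu}=\mu(H+\mu\,\mathrm{Id})^{-1}w_\mu .$$

A deterministic sequence $(\lambda_n)$ is *at level $\mu$* if $\mu_n:=e^{-\lambda_n}/n\to\mu$. In that case $\hat w(\lambda_n)\to w_\mu$ almost surely. This follows from the law of large numbers, since pointwise convergence of convex functions is locally uniform (Rockafellar, 1970, Thm. 10.8). All limits are taken at fixed $d$.

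### 3.2 Exact Law of the Generalized Support

A margin point $z_i$ with weight $\alpha_i$ contributes to (3) exactly as the point $\alpha_iz_i$ would with weight one. This suggests the following transform.

**Definition 3** *Folded sample.* At a given $\lambda$, set $a_i=\alpha_iz_i$ for $i\in\hat S$ and $a_i=z_i$ otherwise.

By (3), the sample $a$ has the same solution $\hat w$ as $z$, and it has no margin point. The numbers $m_i=\langle a_i,\hat w\rangle$ are therefore functions of $a$. If $0<m_i<1$, define

$$\zeta_i=\frac{a_i}{m_i},\qquad \omega_i=\frac{p(\zeta_i)}{m_i^{d-1}p(a_i)} .$$

Otherwise set $\zeta_i=0$ and $\omega_i=0$. For $i\in\hat S$ we have $(\zeta_i,m_i)=(z_i,\alpha_i)$. Finally, let

$$u_i=\sqrt{C\omega_i}\,\zeta_i,\qquad L=(\langle u_i,u_j\rangle)_{i,j\le n},\qquad M=\sum_iu_iu_i^\top .$$

**Theorem 4** *Exact determinantal law.* For all $n$, $d$, $\lambda$ and $I\subseteq[n]$,

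$$\mathbb P(\hat S=I\mid a)=\frac{\det L_I}{\det(\mathrm{Id}+M)} .$$

**Proof.** Folding preserves the directions $\theta_i$, so we condition on them. The norms $r_i=\|z_i\|$ are then independent, with densities $\pi_i(r)\propto p(r\theta_i)r^{d-1}$. Put $s_i=\|a_i\|$.

Let $\Omega_I$ be the set of non-degenerate norm vectors with support $I$. Let $\Omega_I'$ be the open set of $s\in\Omega_\emptyset$ such that $0<m_i<1$ for all $i\in I$. We take $\Omega_I'$ empty if $(\theta_i)_{i\in I}$ is dependent. Folding is a bijection from $\Omega_I$ to $\Omega_I'$, with inverse

$$r_i=s_i\quad(i\notin I),\qquad r_i=1/\langle\theta_i,\hat w\rangle\quad(i\in I),\qquad \hat w=C\sum_{j:m_j<1}s_j\theta_j .$$

Indeed, this sample satisfies (3) with $\alpha_i=m_i$ on $I$.

The set $\{j:m_j<1\}$ is locally constant on $\Omega_\emptyset$. Hence the inverse is smooth, and $\partial r_i/\partial s_j=-Cr_i^2\langle\theta_i,\theta_j\rangle$ for $i,j\in I$. Its Jacobian matrix is block triangular, with absolute determinant $\det(C\langle\zeta_i,\zeta_j\rangle)_{i,j\in I}$. Moreover, $\pi_i(r_i)=\omega_i\pi_i(s_i)$ for $i\in I$.

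The density of $s$ on the event $\{\hat S=I\}$ is therefore

$$\mathbf 1_{\Omega_\emptyset}(s)\,\det L_I\,\prod_{i=1}^n\pi_i(s_i),$$

where we used that $\det L_I=0$ on $\Omega_\emptyset\setminus\Omega_I'$. Only the determinant depends on $I$, and $\sum_I\det L_I=\det(\mathrm{Id}+L)=\det(\mathrm{Id}+M)$. ∎

**Corollary 5** *Finite-sample noise.* Let $Q=(\mathrm{Id}+M)^{-1}$ and $\hat s=|\hat S|$. Then

$$\mathbb E[\hat J\mid a]=Q\hat w,\qquad \mathbb E\big[\|\hat J-Q\hat w\|^2\mid a\big]=\langle\hat w,MQ^2\hat w\rangle,\qquad \mathbb P(\hat J=0\mid a)\ge\det(MQ).$$

Furthermore,

$$\operatorname{Var}(\mathcal L_n'(\lambda)\mid a)\cdot\mathbb E[\hat s\mid a]\ \ge\ \langle\nabla\mathcal C_n(\hat w),MQ^2\hat w\rangle^2. \tag{4}$$

**Proof.** Appending a vector $x$ to $(u_i)_{i\in I}$ multiplies the Gram determinant by the squared distance from $x$ to their span. Summing over $I$ gives

$$\mathbb E\big[\|\Pi_{\hat S}x\|^2\mid a\big]=\frac{\det(\mathrm{Id}+M+xx^\top)-\det(\mathrm{Id}+M)}{\det(\mathrm{Id}+M)}=\langle x,Qx\rangle .$$

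Thus $\mathbb E[\Pi_{\hat S}\mid a]=Q$. The first two identities follow, since $Q-Q^2=MQ^2$. Next, $\hat J=0$ when $\hat s=d$, and $\sum_{|I|=d}\det L_I=\det M$.

Replacing $M$ by $e^\varepsilon M$ tilts the law of $\hat S$ by $e^{\varepsilon\hat s}$. Differentiating at $\varepsilon=0$ gives $\operatorname{Cov}(\hat s,\Pi_{\hat S}\mid a)=-MQ^2$ and

$$\operatorname{Var}(\hat s\mid a)=\operatorname{tr}(MQ^2)\le\operatorname{tr}(MQ)=\mathbb E[\hat s\mid a].$$

The Cauchy–Schwarz inequality yields (4). ∎

A small support is what makes implicit differentiation cheap. Inequality (4) shows that, in any dimension, this saving has a cost in variance.

### 3.3 Hypergradient Estimation: Implicit Differentiation

For $\mu>0$, define a random vector $J_\infty$ by

$$\mathbb E\psi(J_\infty)=\frac1{\det(\mathrm{Id}+H/\mu)}\sum_{k=0}^d\frac1{k!\,\mu^k}\int\psi(\Pi_{\zeta_1,\dots,\zeta_k}w_\mu)\,\det(\langle\zeta_i,\zeta_j\rangle)_{i,j\le k}\,d\nu^{\otimes k}. \tag{5}$$

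The total mass is one by the Cauchy–Binet formula.

**Theorem 6** *Inconsistency of the exact Jacobian.* Let $(\lambda_n)$ be at level $\mu$, and let $a$ be the sample folded at $\lambda_n$.

(a) If $\mu>0$, then $\mathbb E[\psi(\hat J(\lambda_n))\mid a]\to\mathbb E\psi(J_\infty)$ in $L^2$ for every continuous $\psi$. Moreover, $\mathbb EJ_\infty=J_\mu$ and

$$\mathbb E\|\hat J(\lambda_n)-J_\mu\|^2\ \longrightarrow\ \mu\,\langle w_\mu,H(H+\mu\,\mathrm{Id})^{-2}w_\mu\rangle>0 .$$

(b) If $\mu>0$ and $g\notin\mathbb Rw_\mu$, then $\langle g,J_\infty\rangle$ takes each strict sign with positive probability.

(c) For $\mu\ge0$, $\liminf_n\mathbb P(\hat J(\lambda_n)=0)\ge\det H/\det(H+\mu\,\mathrm{Id})$. In particular, for any fixed $\lambda$, the hypergradient is exactly zero with probability tending to one.

One could try to repair the estimate by damping the linear system or reweighting the margin points. The next result rules out all such repairs.

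**Theorem 7** *Lower bound for support-based estimators.* Fix $\mu>0$, $\lambda_n=-\log(n\mu)$ and $g\ne0$. There are $c>0$ and a density $p'$ satisfying Assumption 1, with the same $w_\mu$ as $p$, for which the following holds. Every sequence of estimators $\hat h_n$ that are functions of $\hat w$ and $(z_i,\alpha_i)_{i\in\hat S}$ satisfies

$$\liminf_n\ \max_{q\in\{p,p'\}}\mathbb P_q\big(|\hat h_n-\langle g,J_\mu(q)\rangle|\ge c\big)\ge c .$$

With $g=\nabla\mathcal C(w_\mu)$, the target is the population hypergradient. Both theorems are proved in Appendix B.

### 3.4 Hypergradient Estimation: Finite Differences

**Theorem 8** *Sharp resolution limit.* Let $(\lambda_n)$ be at level $\mu>0$, let $0<\delta_n\to0$, and set $D_n=(\hat w(\lambda_n+\delta_n)-\hat w(\lambda_n))/\delta_n$. Then

$$\mathbb E\|D_n-J_\mu\|^2\le\frac c{n\delta_n}+o(1).$$

Moreover, $D_n\to J_\mu$ in probability if and only if $n\delta_n\to\infty$.

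**Proof.** Since $D_n$ is the average of $\hat J$ over the interval,

$$\mathbb E\|D_n-J_\mu\|^2=\frac1{\delta_n}\int_{\lambda_n}^{\lambda_n+\delta_n}\mathbb E\langle\hat J(\lambda)-J_\mu,\,D_n-J_\mu\rangle\,d\lambda .$$

Fix $\lambda$ in the interval and fold the sample at $\lambda$. Let $D_n^a$ be the same difference quotient computed from $a$. By Lemma 2(a), $\hat J(\lambda)$ and $D_n^a$ are bounded. By Lemma 2(b) and Lemma 11(a) in Appendix A,

$$\mathbb E\|D_n-D_n^a\|\le\frac c{n\delta_n}\,\mathbb E\sum_{i\in\hat S}\|z_i\|\le\frac c{n\delta_n}.$$

Since $D_n^a$ is a function of $a$, the integrand is at most

$$\frac c{n\delta_n}+c\,\mathbb E\big\|\mathbb E[\hat J(\lambda)\mid a]-J_\mu\big\| .$$

The last term tends to zero by Theorem 6(a). It does so uniformly in $\lambda$, because any choice of one point from each interval is a sequence at level $\mu$.

Conversely, suppose $n\delta_n\le K$ along a subsequence. By Lemma 13, with probability bounded away from zero, no point has $\langle z_i,\hat w(\lambda_n)\rangle\in[e^{-K/n},1]$. On that event, (3) gives $\hat w(\lambda_n+\delta_n)=e^{\delta_n}\hat w(\lambda_n)$, so $D_n=(1+o(1))\hat w(\lambda_n)$. But $\hat w(\lambda_n)\to w_\mu$, and $w_\mu\ne J_\mu$ because $H\succ0$. ∎

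### 3.5 Landscape of the Bilevel Problem

Theorem 6 describes how $\hat J$ varies between data sets. The next theorem shows that a single data set displays the same variation within a very short window.

**Theorem 9** *Ergodicity along the path.* Let $(\lambda_n)$ be at level $\mu>0$, and suppose $\delta_n\to0$ and $n\delta_n\to\infty$. For every continuous $\psi$,

$$\frac1{\delta_n}\int_{\lambda_n}^{\lambda_n+\delta_n}\psi(\hat J(\lambda))\,d\lambda\ \longrightarrow\ \mathbb E\psi(J_\infty)\quad\text{in }L^2 .$$

Appendix C contains the proof.

Call $[\lambda,\lambda']$ a *valley* if $\mathcal L_n'(\lambda)<0<\mathcal L_n'(\lambda')$. Each valley contains a local minimizer whose value is strictly below both endpoint values. Fix $0<\mu_-<\mu_+$ and let $\Lambda_n=\{\lambda:\mu_-\le e^{-\lambda}/n\le\mu_+\}$, an interval whose length does not depend on $n$. Let $N_n$ be the largest number of disjoint valleys in $\Lambda_n$.

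**Theorem 10** *Linearly many local minima.* Suppose $\nabla\mathcal C(w_\mu)\notin\mathbb Rw_\mu$ for all $\mu\in[\mu_-,\mu_+]$. For every $\varepsilon>0$, there are $K,c>0$ such that the following hold for large $n$.

(a) Any given interval of length $K/n$ in $\Lambda_n$ contains a valley in its interior with probability at least $1-\varepsilon$.

(b) $\mathbb P(N_n\ge cn)\ge1-2\varepsilon$.

If the $\mathcal C_n$ are convex, then also $\mathbb EN_n=O(n)$.

**Proof.** Suppose (a) fails. Along a subsequence, there are then intervals $[\lambda_n,\lambda_n+\delta_n]\subseteq\Lambda_n$, with $\delta_n\to0$ and $n\delta_n\to\infty$, whose interior contains no valley with probability at least $\varepsilon$. By compactness we may take $(\lambda_n)$ at some level $\mu\in[\mu_-,\mu_+]$.

Let $g=\nabla\mathcal C(w_\mu)$ and $\psi_\pm=(\pm\langle g,\cdot\rangle-\eta)_+$. By Theorem 6(b), $\mathbb E\psi_\pm(J_\infty)>0$ for small $\eta>0$. Apply Theorem 9 to $\psi_-$ on the left half of the interval and to $\psi_+$ on the right half. With probability tending to one, $\langle g,\hat J\rangle<-\eta$ on a set of positive measure in the left half, and $\langle g,\hat J\rangle>\eta$ on such a set in the right half. Also, $\hat J$ is bounded and $\nabla\mathcal C_n(\hat w(\lambda))\to g$ uniformly on the interval. So there is a valley with probability tending to one, a contradiction.

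For (b), place $\lfloor n|\Lambda_n|/K\rfloor$ intervals of length $K/n$ with disjoint interiors in $\Lambda_n$. By Markov's inequality, with probability at least $1-2\varepsilon$, at least half of them contain a valley.

Finally, let $\mathcal C_n$ be convex. Where $\hat w$ is affine in $C$, the function $\mathcal L_n$ is convex in $C$, so its derivative cannot pass from positive to negative. There is thus a breakpoint between any two consecutive valleys, and Lemma 12 applies. ∎

**Remark** *Consequences for descent.* A continuous trajectory along which $\mathcal L_n$ is non-increasing cannot cross a valley. By (a), hypergradient flow started at a level in $(\mu_-,\mu_+)$ travels a distance $O_P(1/n)$, whatever the population slope. This does not exclude progress with steps much longer than $1/n$, since $\hat J$ is asymptotically unbiased.

## 4. Examples

Let $x\mid y\sim\mathcal N(yb,\Sigma)$ with $b\neq0$ and $\Sigma\succ0$. Then $z\sim\mathcal N(b,\Sigma)$ satisfies Assumption 1. Let $f$ and $F$ be the density and distribution function of $\langle z,w_\mu\rangle$. Gaussian integration by parts gives $\mathbb E[z\mathbf 1_{\langle z,w_\mu\rangle<t}]=F(t)b-f(t)\Sigma w_\mu$. Hence

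$$\mu w_\mu=F(1)\,b-f(1)\,\Sigma w_\mu. \tag{6}$$

*Size of the error.* Take $\|b\|=1$, $\Sigma=\mathrm{Id}$ and $\mu=\frac12-(2\pi)^{-1/2}$. Then $w_\mu=b$, $H=(2\pi)^{-1/2}\mathrm{Id}$ and $J_\mu=(1-\sqrt{2/\pi})\,b$. In every dimension, Theorem 6 gives

$$\frac{\mathbb E\|\hat J-J_\mu\|^2}{\|J_\mu\|^2}\ \longrightarrow\ \frac{\sqrt{2/\pi}}{1-\sqrt{2/\pi}}\approx3.95 .$$

The noise thus remains about twice as large as the signal. For $d=2$, the hypergradient is exactly zero with asymptotic probability at least $2/\pi$.

*Hold-out smoothed hinge loss.* This criterion, listed by Bertrand et al. (2022), uses the loss $x\mapsto\int_0^1(t-x)_+\,dt$. For a validation set of growing size, the gradients of the criterion converge locally uniformly almost surely (Rockafellar, 1970, Thm. 25.7). Eliminating $\Sigma w_\mu$ with (6) gives

$$\nabla\mathcal C(w_\mu)\in\Big(\int_0^1\Big[\frac{F(1)}{f(1)}f(t)-F(t)\Big]dt\Big)\,b+\mathbb Rw_\mu .$$

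The integral is positive, because $f/F$ is strictly decreasing for a Gaussian law. By (6), $b$ can be collinear with $w_\mu$ only if it is an eigenvector of $\Sigma$. Consequently, *whenever $b$ is not an eigenvector of $\Sigma$, the hold-out curve has order $n$ local minima in every range $[\mu_-,\mu_+]$.*

## 5. Conclusion

For the SVM, the numerical guarantees of non-smooth implicit differentiation cannot be turned into statistical consistency, and no other use of the generalized support achieves it. The slope of the empirical path becomes reliable exactly at scales larger than $1/n$. At scale $1/n$ the hold-out curve oscillates, which produces order $n$ local minima.

Our proofs need a density and no unpenalized intercept, and the asymptotic statements keep $d$ fixed. Theorem 4 holds in every dimension, so it could be used to study how the oscillations change when $d$ grows with $n$.

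## Appendix A. Additional Lemmas

We use the following local limit theorem (Bhattacharya and Ranga Rao, 1976, Thm. 19.1). If $X_1,X_2,\dots$ are i.i.d. vectors with a bounded density and finite covariance, the density of $N^{-1/2}\sum_{j\le N}(X_j-\mathbb EX_j)$ converges uniformly to the corresponding Gaussian density.

By Scheffé's lemma, the convergence also holds in $L^1$. Translating $\sum_{j\le N}X_j$ by a vector from a fixed bounded set therefore changes its law by $o(1)$ in total variation.

### A.1 The Folding Weights

Hadamard's inequality gives $\det L_{I\cup\{i\}}\le L_{ii}\det L_I$ for $i\notin I$. By Theorem 4,

$$\mathbb P(i\in\hat S\mid a)\le L_{ii}\,\mathbb P(i\notin\hat S\mid a). \tag{7}$$

Define the measure $\rho_n=\frac1n\sum_i\omega_i\delta_{(\zeta_i,m_i)}$ on $\mathbb R^d\times(0,1)$.

**Lemma 11**

(a) $\mathbb E\sum_{i\in\hat S}\|z_i\|\le\kappa_0nC$.

(b) At level $\mu>0$, $\int f\,d\rho_n\to\iint f\,d\nu\,dm$ in probability for every continuous $f$ with $|f(\zeta,m)|\le(1+\|\zeta\|)^3$. At level $0$, this holds if $f$ also has compact support in $\mathbb R^d\times(0,1)$.

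**Proof.** For $m=\langle x,w\rangle\in(0,1)$, set

$$f_w(x)=f(x/m,m)\,\frac{p(x/m)}{m^{d-1}p(x)} .$$

Set $f_w(x)=0$ otherwise. The substitution $x=m\zeta$ has volume element $m^{d-1}dm\,d\sigma/\|w\|$, so $\mathbb Ef_w(z)=\iint f\,d\nu_w\,dm$. With $r=\|x\|/m\ge\|x\|$,

$$|f_w(x)|\le\frac{\kappa(1+r)^{-d-1}r^{d-1}}{\|x\|^{d-1}p(x)}\le e(x):=\frac{\kappa}{(1+\|x\|)^2\|x\|^{d-1}p(x)},\qquad \mathbb E\,e(z)=\kappa_0 .$$

In particular, $L_{ii}(1+\|\zeta_i\|)\le Ce(a_i)$. We have $a_i=z_i$ off $\hat S$ and $\zeta_i=z_i$ on $\hat S$. Multiplying (7) by $\|\zeta_i\|$ and taking expectations therefore gives (a). Multiplying it by $\mathbf 1_{e(a_i)>K}$ gives

$$\mathbb E\,\#\{i\in\hat S:e(a_i)>K\}\le nC\,\mathbb E[e(z)\mathbf 1_{e(z)>K}]. \tag{8}$$

For almost every $x$, the map $w\mapsto f_w(x)$ is continuous at $w_\mu$. By dominated convergence, $\mathbb E\sup_{\|w-w_\mu\|<\eta}|f_w(z)-f_{w_\mu}(z)|\to0$ as $\eta\to0$. The law of large numbers and $\hat w\to w_\mu$ then give $\frac1n\sum_if_{\hat w}(z_i)\to\iint f\,d\nu\,dm$.

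This average differs from $\int f\,d\rho_n$ by $\frac1n\sum_{i\in\hat S}f_{\hat w}(a_i)$, where the sum has at most $d$ terms. The terms are bounded if $f$ has compact support. If $\mu>0$, they are bounded in probability by (8). ∎

### A.2 Number of Breakpoints

A *breakpoint* is a value of $\lambda$ with no neighborhood on which $\hat w$ is affine in $e^\lambda$.

**Lemma 12** The expected number of breakpoints in $(\lambda,\lambda')$ is at most $4\kappa_0n\Delta$, where $\Delta=\sqrt{ne^{\lambda'}}\,(\lambda'-\lambda)$.

**Proof.** Call $\operatorname{sign}(1-\langle z_i,\hat w\rangle)\in\{-1,0,1\}$ the status of point $i$. Write $z_1=\theta/t$, fix $\theta$ and the other points, and let $\tau_\lambda(t)=\langle\theta,\hat w(\lambda)\rangle$. The status of point 1 is the sign of $t-\tau_\lambda(t)$.

Let $\Phi$ be the objective (1) without point 1. Where the status is $-1$, the solution minimizes $\Phi$, so $\tau_\lambda$ is constant on that set. Where it is $+1$, the solution minimizes $\Phi-(C/t)\langle\theta,\cdot\rangle$, so $\tau_\lambda$ is non-increasing on that set, by monotonicity of $\partial\Phi$. Thus each of the two sets

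$$\{t:0<\pm(t-\tau_\lambda(t))\le\Delta\}$$

has diameter at most $\Delta$. The same holds at $\lambda'$.

By Lemma 2(a), $|\tau_\lambda-\tau_{\lambda'}|\le\Delta$. So if the statuses at $\lambda$ and $\lambda'$ differ, $t$ belongs to one of these four sets. The density of $(\theta,t)$ is $p(\theta/t)t^{-d-1}\le\kappa$. Hence the probability that some point has different statuses at $\lambda$ and $\lambda'$ is at most $4\kappa_0n\Delta$.

If all statuses agree, linear interpolation of $(w,C\alpha,C)$ preserves (3), and there is no breakpoint in between. Apply this to the cells of the dyadic partitions of $(\lambda,\lambda')$. Almost surely no partition point is a breakpoint, by the proof of Lemma 2(c). Fatou's lemma concludes. ∎

### A.3 Probability of an Empty Margin

**Lemma 13** Let $(\lambda_n)$ be at level $\mu>0$ and let $K\ge0$. Let $E_n$ be the event that no point has $\langle z_i,\hat w\rangle\in[e^{-K/n},1]$. Let $B_n$ be the open ball with center $w_{\mu_n}$ and radius $n^{-1/2}$. For large $n$ and all Borel sets $A\subseteq B_n$,

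$$\mathbb P(E_n,\ \hat w\in A)\ge c\,n^{d/2}\operatorname{vol}(A).$$

**Proof.** Fix a closed ball $U\subset\{x:\langle x,w_\mu\rangle<0\}$. For large $n$, we have $\langle x,w\rangle<0$ on $U\times B_n$. Let $N$ and $G$ be the number and the sum of the points in $U$. Condition on their indices and on the points outside $U$. Then $G$ has a density $f_N$ when $N\geq1$; set $f_0=0$.

Let $O$ be the open set of $w\in B_n$ for which no point has $\langle z_i,w\rangle\in[e^{-K/n},1]$, and let $V(w)=\sum_{z_i\notin U}z_i\mathbf 1_{\langle z_i,w\rangle<1}$. Both are determined by the conditioning. For $w\in O$, (3) shows that $\hat w=w$ if and only if $G=w/C-V(w)$. The map $w\mapsto w/C-V(w)$ is strictly monotone, hence injective, and $V$ is locally constant on $O$. Therefore

$$\mathbb P(E_n,\hat w\in A)\ge C^{-d}\int_A\mathbb E\big[\mathbf 1_{w\in O}\,f_N(w/C-V(w))\big]\,dw .$$

The following estimates are uniform over $w\in B_n$. The variable $\langle z,w\rangle$ has a bounded density, so $\mathbb P(w\in O)\ge2c_1$ for some $c_1>0$. The vector

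$$W=w/C-V(w)-N\,\mathbb E[z\mid z\in U]$$

is a sum of $n$ i.i.d. terms. It has mean $n(\mu_nw+\nabla R(w))=O(\sqrt n)$ and variance $O(n)$. By Chebyshev's inequality, there is $c_2$ such that $\|W\|\le c_2\sqrt n$ and $N\ge n\mathbb P(z\in U)/2$ hold together with probability at least $1-c_1$. On that event, the local limit theorem gives $f_N(w/C-V(w))\ge cn^{-d/2}$.

The expectation is thus at least $cn^{-d/2}$, and $C^{-d}=(n\mu_n)^d$. ∎

## Appendix B. Proofs of Theorems 6 and 7

**Proof of Theorem 6.** (a) By Lemma 11(b), $M\to H/\mu$ in probability. Also, $(1+\|\zeta\|)^2\rho_n$ converges weakly in probability to $(1+\|\zeta\|)^2\,\nu\otimes dm$, and hence so do its tensor powers to those of the limit.

By Theorem 4, $\mathbb E[\psi(\Pi_{\hat S}w_\mu)\mid a]$ is the right side of (5) with $\mu$, $H/\mu$ and $\nu$ replaced by $\mu_n$, $M$ and the first marginal of $\rho_n$. Repeated indices contribute a zero determinant. The integrand is continuous, because the projector is continuous at independent tuples and the determinant vanishes at the others. It is bounded by $c\prod_j\|\zeta_j\|^2$. This conditional expectation therefore converges in probability to $\mathbb E\psi(J_\infty)$.

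Since $\hat w\to w_\mu$ and all vectors are bounded, we may replace $w_\mu$ by $\hat w$ and obtain convergence in $L^2$. The moment formulas are the limits of those in Corollary 5.

(b) Let $x\ne0$ be the component of $g$ orthogonal to $w_\mu$, and let $\zeta=w_\mu/\|w_\mu\|^2+tx$. Then $\Pi_\zeta w_\mu=w_\mu-\zeta/\|\zeta\|^2$, so

$$\langle g,\Pi_\zeta w_\mu\rangle=-t\,\|w_\mu\|^2\|x\|^2+O(t^2).$$

Each sign thus occurs on a nonempty open subset of the hyperplane. The term $k=1$ of (5) gives both subsets positive mass.

(c) For $\mu>0$, use Corollary 5 and $M\to H/\mu$. For $\mu=0$, take a continuous compactly supported cutoff $0\le\chi\le1$ with $\iint\chi\,\zeta\zeta^\top d\nu\,dm\succ0$. Since $\mu_nM\succeq\int\chi\,\zeta\zeta^\top d\rho_n$, the smallest eigenvalue of $M$ tends to infinity in probability. Hence $\det(MQ)\to1$. A fixed $\lambda$ is at level $0$. ∎

**Proof of Theorem 7.** Put $\tilde g=(H+\mu\,\mathrm{Id})^{-1}g$. Both $\tilde g$ and $J_\mu$ are nonzero, so some point $\zeta_0$ of the hyperplane $\langle\zeta,w_\mu\rangle=1$ has $\langle\tilde g,\zeta_0\rangle\langle J_\mu,\zeta_0\rangle\ne0$. Let $b_0\ge0$ be a continuous bump at $\zeta_0$, on whose support this product keeps its sign.

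Choose a continuous $b_1$, compactly supported in $\{\langle x,w_\mu\rangle<1\}$, such that

$$\int(b_0+b_1)\,dx=0,\qquad\int x\,\mathbf 1_{\langle x,w_\mu\rangle<1}\,(b_0+b_1)\,dx=0 .$$

A bump times a suitable affine function works, since the Gram matrix of $1,x_1,\dots,x_d$ weighted by a bump is invertible.

For small $t>0$, the density $p'=p+t(b_0+b_1)$ satisfies Assumption 1. It has the same $\nabla R(w_\mu)$ as $p$, hence the same $w_\mu$. The derivative of $\langle g,J_\mu(p')\rangle$ at $t=0$ is

$$-\frac1{\|w_\mu\|}\int\langle\tilde g,\zeta\rangle\langle J_\mu,\zeta\rangle\,b_0(\zeta)\,d\sigma\ne0 .$$

Fix a small $t$ for which the two targets differ, and call their distance $2\eta$.

On $\{\hat S=\emptyset\}$, the estimator is a function of $\hat w$ alone. At each $w\in B_n$, its value is at distance at least $\eta$ from one of the two targets. For one of them, this happens on at least half the volume of $B_n$. Apply Lemma 13 with $K=0$ to the corresponding density. ∎

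## Appendix C. Proof of Theorem 9

*Overview of the proof.* We show that the Jacobian at one point is nearly uncorrelated with its average over a window far to the left, on the scale $1/n$. Seen from that window, folding only adds a linear term to the objective. The component of this term along $\hat w$ amounts to a shift of $\lambda$, which barely affects an average. The orthogonal component is absorbed by the randomness of the points that cross the margin in between.

Since $\hat J$ is bounded, it suffices to treat a Lipschitz $\psi$ with $|\psi|\le1$ and $\mathbb E\psi(J_\infty)=0$. Put

$$X(t)=\psi(\hat J(\lambda_n+t/n)),\qquad X^\ell(t)=\frac1\ell\int_{t-\ell}^tX(t')\,dt' .$$

We claim that, for every sequence at level $\mu$, every fixed $\ell>0$, and every $T_n\to\infty$ with $T_n=o(n)$,

$$\limsup_n\big|\mathbb E[X(0)\,X^\ell(-T_n)]\big|\le c/\ell, \tag{9}$$

where $c$ depends only on $p$ and $\mu$.

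*Reduction to (9).* With $K=n\delta_n$,

$$\Big(\frac1K\int_0^KX(t)\,dt\Big)^2=\frac2{K^2}\iint_{0<t'<t<K}X(t)\,X^\ell(t')\,dt'\,dt+O(\ell/K).$$

Pairs with $t-t'\le\sqrt K$ contribute $o(1)$. Since (9) holds for all sequences, it holds uniformly over the other pairs. The upper limit of the second moment is thus at most $c/\ell$. Letting $\ell\to\infty$ proves the theorem.

*Step 1: a stable version of the average.* Fix $h>0$. For a curve $\gamma:\mathbb R\to\mathbb R^d$, define

$$A(\gamma)=\frac1\ell\int_{-T_n-\ell}^{-T_n}\psi\Big(\frac{\gamma(\lambda_n+(t+h)/n)-\gamma(\lambda_n+t/n)}{h/n}\Big)\,dt .$$

By Lemma 12, each interval of length $h/n$ in this formula contains a breakpoint with probability at most $ch$. Hence $\mathbb E|A(\hat w(\cdot))-X^\ell(-T_n)|\le ch+o(1)$. It is therefore enough to prove (9) with $A(\hat w(\cdot))$ in place of $X^\ell(-T_n)$, with a constant independent of $h$.

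The functional $A$ depends only on the window $\mathcal W=\lambda_n+\frac1n[-T_n-\ell,-T_n+h]$. Perturbing $\gamma$ by $o(1/n)$ uniformly on $\mathcal W$ changes $A$ by $o(1)$. Shifting the argument of $\gamma$ by $s/n$ changes $A$ by at most $2|s|/\ell$.

*Step 2: localization.* From now on, $\hat w$ without an argument, $\hat S$, $\alpha$ and $a$ refer to $\lambda_n$. Put $\delta=T_n/n$ and

$$U=\Big\{(1+r)\frac{\hat w}{\|\hat w\|^2}+x:\ 0<r<\eta\delta,\ x\perp\hat w,\ \|x\|<\eta\Big\}.$$

Since $\langle w_\mu,J_\mu\rangle>0$, we can fix $0<\eta<\|w_\mu\|/2$ so small that $\langle z,J_\mu\rangle\ge\eta(1+\|z\|)$ for all $z\in U$, whenever $\|\hat w-w_\mu\|\le\eta$ and $\delta\le1$.

For $0<\varepsilon\le\eta$, let $B$ be the open ball with center $\hat w-\delta J_\mu$ and radius $\varepsilon\delta$. Let $\mathcal E$ be the event on which the following three conditions hold:

1. $\|\hat w-w_\mu\|\le\eta$.
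2. $\hat w(\lambda)\in B$ for all $\lambda\in\mathcal W$.
3. Every $i\in\hat S$ has $\|z_i\|<1/\varepsilon$, $|\langle z_i,J_\mu\rangle|>\varepsilon\|z_i\|$ and $\alpha_i<1-\varepsilon$.

Condition 1 has probability tending to one. So does condition 2, by Theorem 8 on $[\lambda_n-\delta,\lambda_n]$ and Lemma 2(a), because $\mathcal W$ has length $o(\delta)$.

Let $Z_\varepsilon$ be the closed set of pairs $(\zeta,m)$ that violate condition 3. By (7), Lemma 11(b) and the portmanteau theorem, the probability that condition 3 fails has upper limit at most $\mu^{-1}\iint_{Z_\varepsilon}\|\zeta\|^2d\nu\,dm$. As $\varepsilon\to0$, the sets $Z_\varepsilon$ decrease to $\{\langle\zeta,J_\mu\rangle=0\}$, which is null. Thus $\limsup_n\mathbb P(\mathcal E^c)\to0$ as $\varepsilon\to0$.

Let $G$ be the sum of the sample points in $U$; folding leaves these points unchanged. Define

$$F(w)=\sum_{a_i\notin U}(1-\langle a_i,w\rangle)_+,\qquad \gamma_v(\lambda)=\operatorname*{argmin}_w\ \tfrac12\|w\|^2+e^\lambda\big(F(w)-\langle v,w\rangle\big).$$

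Both $G$ and $F$ are functions of $a$.

On $\mathcal E$, for large $n$ and all $w\in B$, the following signs are fixed. Every $z\in U$ has $\langle z,w\rangle<1$. For $i\in\hat S$, we have $\langle a_i,w\rangle<1$, and $1-\langle z_i,w\rangle$ has the sign of $\langle z_i,J_\mu\rangle$. On $B$, the total hinge loss of the original sample therefore equals $F(w)-\langle G+v,w\rangle$ up to a constant, where

$$v=\sum_{i\in\hat S}\big(\mathbf 1_{\langle z_i,J_\mu\rangle>0}-\alpha_i\big)z_i .$$

A local minimizer of a convex function is global, so $\hat w(\cdot)=\gamma_{G+v}$ on $\mathcal W$. Also, $\mathbb E\|v\|\le c$ by Lemma 11(a).

*Step 3: the component along $\hat w$.* Write $v=v_\perp+s\mu_n\hat w$ with $v_\perp\perp\hat w$. On $\mathcal E$ we have $|s|\le c\|v\|\le cd/\varepsilon$.

Work on $\mathcal E$, take $\lambda\in\mathcal W$, and let $w=\hat w(\lambda)=\hat w+O(\delta)$. The optimality condition $G+v-e^{-\lambda}w\in\partial F(w)$ also says that $w=\gamma_{G+v'}(\lambda+s/n)$, with

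$$v'=v-(1-e^{-s/n})e^{-\lambda}w=v_\perp+O(\delta).$$

Here we used $e^{-\lambda}=n\mu_n(1+O(\delta))$. The map $v\mapsto\gamma_v(\lambda)$ is $e^\lambda$-Lipschitz, and $e^\lambda=O(1/n)$. Hence $\hat w(\lambda)=\gamma_{G+v_\perp}(\lambda+s/n)+o(1/n)$ uniformly on $\mathcal W$. By Step 1,

$$\mathbb E\big|A(\hat w(\cdot))-A(\gamma_{G+v_\perp})\big|\le c/\ell+2\,\mathbb P(\mathcal E^c)+o(1). \tag{10}$$

*Step 4: the orthogonal component.* If $d=1$, then $v_\perp=0$ and there is nothing to do, so let $d\ge2$.

By (3), a set $I$ equals $\{i:\langle z_i,\hat w\rangle\le1\}$ exactly when the solution $w_I$ trained on $z_I$ alone has $\langle z_i,w_I\rangle\le1$ on $I$ and $\langle z_j,w_I\rangle>1$ off $I$. In that case $\hat w=w_I$. Given this set and its points, the other points are therefore i.i.d. from $p$ restricted to $\{\langle z,\hat w\rangle>1\}$.

With probability tending to one, there are at least $cn$ such points, and each falls in $U$ with conditional probability at least $c\delta$. Since $n\delta\to\infty$, the number of points in $U$ tends to infinity in probability.

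Condition further on the points outside $U$, and on the indices and $r$-coordinates of the points in $U$. This determines $X(0)$, $v_\perp$ and $F$. The $x$-coordinates remain independent, and $G$ is their sum plus a known vector. Under condition 1, the law of each $x$-coordinate is a mixture that gives a fixed positive weight to the uniform law on the ball of radius $\eta$ in $\hat w^\perp$. This holds because $p$ is continuous and positive.

The number of coordinates drawn from this uniform component tends to infinity in probability, while $v_\perp$ is bounded in probability. By the local limit theorem, the conditional laws of $G+v_\perp$ and $G$ are at total variation distance $o_P(1)$. Hence

$$\mathbb E[X(0)A(\gamma_{G+v_\perp})]=\mathbb E[X(0)A(\gamma_G)]+o(1). \tag{11}$$

*Step 5: conclusion.* The variable $A(\gamma_G)$ is a bounded function of $a$, and $\mathbb E[X(0)\mid a]\to0$ in $L^2$ by Theorem 6(a). So the right side of (11) tends to zero. Combining this with (10), and letting $\varepsilon\to0$ and then $h\to0$, gives (9). ∎
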